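\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem*{property}{Property D}
\newcommand{\uhat}{\widehat u}
\newcommand{\Ex}{\mathbb E}
\DeclareMathOperator{\arctanh}{arctanh}

\begin{document}

\title{Diversity in Finite Red Queen Dynamics with Rare Mutation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two competing haploid species, each of $N$ individuals, whose fitnesses are given by a zero-sum game. Each of a fixed number of genes follows a Moran process with mutation rate $\mu$, and the genes are kept in linkage equilibrium. Rabani, Schulman and Sinclair showed that in infinite populations, absent a pure equilibrium, diversity keeps recurring; they noted that a finite population may lose it for good. A neutral gene needs $\mu$ of order $1/N$ to remain diverse. We determine how far competition can lower this requirement: to order $(\log N/N)^2$, and no further.

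We first show that in every game with bounded payoffs the mean time to reach a monoculture is at most $CNe^{CN\sqrt\mu}$, and that for $0<\mu\le c(\log N/N)^2$ the stationary state is a monoculture with high probability. Our main result is that, if each species has at least two genes and $\mu\le1/N$, both bounds are attained up to the values of the constants on a nonempty open set of games. In those games, once $\mu\ge C(\log N/N)^2$, one gene of each species has frequency between $1/4$ and $3/4$ for all but a vanishing fraction of the time, whatever the initial state. The cause is a sequence of selective sweeps at other genes, which damps the oscillations that random drift builds up.
\end{abstract}

\section{Introduction}

A haploid sexual species under weak selection with fixed fitnesses generically converges to a genetic monoculture~\cite{MPP}. One proposed explanation for the diversity seen in nature is that fitnesses depend on a competitor, which is evolving too. Piliouras and Schulman~\cite{PS} formalized this as follows. Species $A$ has $n$ genes and species $B$ has $m$, each gene having alleles $0$ and $1$. When genotypes $x\in\{0,1\}^n$ and $y\in\{0,1\}^m$ meet, the first receives $u(x,y)$ and the second $-u(x,y)$. We call $u$ the \emph{game}, and scale it so that changing one gene changes the payoff by at most~$1$.

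Recombination is taken to be fast, so that each population is a product distribution~\cite{Nag}. Let $p=(p_1,\dots,p_n)$ and $q=(q_1,\dots,q_m)$ be the frequencies of allele $0$, and let $\uhat(p,q)$ be the mean payoff to $A$. To treat all $k=n+m$ genes alike we also write $p_{n+j}$ for $q_j$. The \emph{Red Queen dynamics} is
\begin{equation}\label{eq:ode}
\dot p_g=p_g(1-p_g)\,s_g,\qquad s_g=\pm\frac{\partial\uhat}{\partial p_g},
\end{equation}
with the plus sign for the genes of $A$. Since $\uhat$ is multilinear,
\begin{equation}\label{eq:own}
s_g\text{ does not depend on }p_g,\qquad\text{and}\qquad |s_g|\le1 .
\end{equation}

Diversity is measured by the Shannon entropy $H(p)+H(q)$ of the two populations. With two phenotypes per species, in a game of Matching Pennies type, typical orbits are periodic and the entropy stays bounded below~\cite{PS}. Rabani, Schulman and Sinclair~\cite{RSS} gave a game with three phenotypes whose orbits spiral out toward the monocultures. They also proved that in any game with no pure Nash equilibrium, periods of high entropy recur forever. As they point out, these recoveries rely on alleles surviving at arbitrarily low frequencies, which a finite population does not permit.

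In a finite population a lost allele returns only by mutation, so the question becomes how much mutation is needed. We use the Moran version of \eqref{eq:ode}. Each species has $N\ge2$ members, and the state $X\in\{0,\dots,N\}^k$ lists the counts $X_g=Np_g$. With $\omega(j)=j(N-j)/N$, the transitions are
\begin{equation}\label{eq:chain}
\begin{array}{ll}
X_g\to X_g+1&\text{at rate }\ \omega(X_g)(1+s_g/2)+\mu(N-X_g),\\[3pt]
X_g\to X_g-1&\text{at rate }\ \omega(X_g)(1-s_g/2)+\mu X_g .
\end{array}
\end{equation}
The mean velocity of $p_g$ is that of \eqref{eq:ode} plus the mutation term $\mu(1-2p_g)$. The genes are resampled one at a time; this is how we carry over the assumption of linkage equilibrium. A gene is \emph{fixed} if $X_g\in\{0,N\}$ and \emph{polymorphic} otherwise. A \emph{monoculture} is a state in which all $k$ genes are fixed. Let $T$ be the first time the state is a monoculture. For $\mu>0$ the chain is irreducible, and we denote its stationary distribution by $\nu$.

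For a game $u$ and mutation rates $\mu=\mu_N>0$, the counterpart of the diversity properties of~\cite{RSS} is the following.

\begin{property}
$\displaystyle\liminf_{N\to\infty}\ \Ex_\nu[H(p)+H(q)]>0$. That is, the long-run average entropy does not vanish as the populations grow.
\end{property}

In the neutral game $u=0$ one has $\Ex_\nu[p_g(1-p_g)]=(N-1)\mu/(2+4N\mu)$, so Property~D requires $\mu=\Omega(1/N)$. There is reason to doubt that competition can improve on this. By \eqref{eq:own}, the flow \eqref{eq:ode} preserves volume in the coordinates $\log(p_g/(1-p_g))$, and so has no interior attractor~\cite{EA}. Neutrally stable cycles are typically destroyed by drift in time of order $N$~\cite{RMF}, and the loss of Red Queen cycles has been studied by simulation and approximation in~\cite{GPTS,SST}. Noise in the payoffs also pushes replicator dynamics toward the boundary~\cite{EP,CLM}. Models with recurrent mutation are simulated in~\cite{TMS}, which compares recurrent sweeps (``arms races'') with persistent cycles (``trench warfare''), and in~\cite{XG}, where a supply of new strains sustains diversity. We know of no earlier bounds on the smallest mutation rate for which Property~D can hold.

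We begin with a limit on what any game can achieve.

\begin{theorem}\label{thm:upper}
For each $k$ there is a constant $C$ such that the following hold for every game with $k$ genes, all $N\ge2$ and all $\mu\ge0$.
\begin{enumerate}
\item[(i)] From every initial state, $\Ex T\le CN e^{CN\sqrt\mu}$.
\item[(ii)] If $\mu>0$, then $\nu(\text{the state is not a monoculture})\le C\,\dfrac{\log N}{N}\,e^{CN\sqrt\mu}$.
\end{enumerate}
\end{theorem}

The proof uses only \eqref{eq:own}, so it applies equally to more than two species and to games that are not zero-sum. Our main result is that the exponent $N\sqrt\mu$ is attained by two species in zero-sum competition. Call a state \emph{diverse} if $p_1,q_1\in[\frac14,\frac34]$.

\begin{theorem}\label{thm:lower}
For all $n,m\ge2$ there are a nonempty open set $\mathcal U$ of games and constants $c,C,N_0>0$ such that the following hold for all $u\in\mathcal U$, $N\ge N_0$ and $0\le\mu\le1/N$.
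\begin{enumerate}
\item[(i)] If $p_1(0),q_1(0)\in[0.45,0.55]$, then the mean time until the state first fails to be diverse is at least $cNe^{cN\sqrt\mu}$. In particular $\Ex T\ge cNe^{cN\sqrt\mu}$.
\item[(ii)] If $\mu>0$, then $\nu(\text{the state is not diverse})\le N^{C}e^{-cN\sqrt\mu}$.
\end{enumerate}
\end{theorem}

Parts (ii) of the two theorems locate the threshold for Property~D up to a constant factor.

\begin{corollary}\label{cor:threshold}
Fix $n,m\ge2$. There are constants $0<c<C$ such that no game has Property~D if $\mu_N\le c(\log N/N)^2$ for all large $N$, while every game in $\mathcal U$ has it if $C(\log N/N)^2\le\mu_N\le1/N$ for all large $N$.
\end{corollary}

\par\medskip\noindent
{\bf Interpretation of Results:} Competition can maintain diversity in both species at nearly the square of the mutation rate that a neutral gene needs. At $\mu=N^{-3/2}$, for instance, a neutral gene is almost always fixed, whereas the games in $\mathcal U$ stay diverse for a mean time $e^{\Theta(\sqrt N)}$.

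Each game in $\mathcal U$ couples the two behaviors found in~\cite{PS} and~\cite{RSS}. One pair of genes cycles, as in Matching Pennies. A second pair follows the outward spiral of~\cite{RSS}, which in a finite population becomes a sequence of sweeps, each started by a mutation. The spiral expands volume, and the whole flow preserves it, so the cycles of the first pair contract. The mechanism that destroys diversity in~\cite{RSS} thus protects it elsewhere in the genome.

Heuristically, the square root arises as follows. Drift carries a gene from the center to the boundary within time $t\ll N$ with probability $e^{-\Theta(N/t)}$. No mutation intervenes with probability $e^{-\Theta(N\mu t)}$. The product is largest when $t$ is of order $\mu^{-1/2}$. The same balance governs diffusion with stochastic resetting~\cite{EM}. In these terms, no game beats an ideal device that recenters the population at every mutation, and some games match it, in both cases up to constants in the exponent.

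\par\medskip\noindent
{\bf Organization of the Paper:} Section~\ref{sec:prelim} collects elementary facts about the chain. Section~\ref{sec:upper} proves Theorem~\ref{thm:upper} through a lower bound on the probability of early fixation. Section~\ref{sec:lower} constructs $\mathcal U$ and proves Theorem~\ref{thm:lower}, using that bound once more. Section~\ref{sec:disc} discusses limitations and open questions.

\section{Preliminaries}\label{sec:prelim}

Throughout, $S:=N\sqrt\mu$. The letters $c,C$ denote positive constants that depend only on $k$ and may change from line to line; the same holds for the constants in $O(\cdot)$. For a function $f$ on states, put
\[
Lf(X)=\sum_{X'}\mathrm{rate}(X,X')\bigl(f(X')-f(X)\bigr),\qquad
\Gamma f(X)=\sum_{X'}\mathrm{rate}(X,X')\bigl(f(X')-f(X)\bigr)^2 .
\]
We write $L_0$ and $\Ex^0$ for the generator and the expectation when $\mu=0$. A dot always means the derivative along \eqref{eq:ode}. If $f$ is a smooth function of the frequencies and $\mu\le1/N$, Taylor's theorem gives
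\begin{equation}\label{eq:smooth}
|Lf-\dot f|\le C_f/N,\qquad \Gamma f\le C_f/N,
\end{equation}
where $C_f$ depends only on $k$ and on bounds for the first two derivatives of $f$ near the state. If no jump changes $f$ by more than $1$, then $e^y\le1+y+y^2$ for $|y|\le1$ gives
\begin{equation}\label{eq:exp}
Le^f\le e^f(Lf+\Gamma f).
\end{equation}

Mutations occur at the constant total rate $kN\mu$. We may therefore run the chain with $\mu=0$ and, at each ring of an independent Poisson clock of this rate, flip a uniformly chosen copy of a uniformly chosen gene. The probability that the mutation-free chain reaches a stopping time $\tau$ before a clock of rate $\lambda$ rings is $\Ex^0e^{-\lambda\tau}$.

\begin{lemma}\label{lem:one}
Let $\mu=0$.
\begin{enumerate}
\item[(i)] If only one gene is polymorphic, and one of its alleles has a single copy, then it becomes fixed in mean time at most $C\log N$.
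\item[(ii)] If $s_g$ has constant sign and $|s_g|\ge\sigma>0$ on all states reachable from the initial one, then gene $g$ becomes fixed in mean time at most $C\sigma^{-1}\log N$.
\end{enumerate}
\end{lemma}

\begin{proof}
The count leaves $j$ at rate $2\omega(j)$, whatever the other genes do, and $\sum_{0<j<N}1/\omega(j)\le C\log N$. So it suffices to bound the mean number $v_j$ of visits to $j$.

In (i) the jumps form a walk, started from $1$ without loss of generality, with a constant upward probability $\theta\in[\frac14,\frac34]$. Thus $v_1\le4$. For $1<j<N$ we have $v_j=\theta v_{j-1}+(1-\theta)v_{j+1}$, where $v_N:=0$, so $v_j\le v_1$ by the maximum principle. In (ii) each jump goes in the favored direction with conditional probability at least $\frac12+\frac\sigma4$. By comparison with a biased walk, each visit to $j$ is the last with probability at least $\sigma/2$. Hence $v_j\le2/\sigma$.
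\end{proof}

\begin{lemma}\label{lem:cycle}
Let $\mu>0$ and let $\mathcal A,\mathcal B$ be disjoint nonempty sets of states. Suppose that from every state of $\mathcal A$ the mean time to reach $\mathcal B$ is at least $T_1$, and the mean further time to return to $\mathcal A$ is at most $T_2$. Then $\nu(\mathcal B)\le T_2/T_1$.
\end{lemma}

\begin{proof}
Cut the trajectory into round trips from $\mathcal A$ to $\mathcal B$ and back. Their starting states form a finite Markov chain; start it from a stationary law. Then $\nu(\mathcal B)$ is the mean time spent in $\mathcal B$ during a round trip, which is at most $T_2$, divided by the mean length of a round trip, which is at least $T_1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

\subsection{Early fixation without mutation}

Fix the alleles of some genes and let the other $d\ge1$ genes vary. Let $I=\{1,\dots,N-1\}^d$ be the set of states in which these $d$ genes are all polymorphic. In this subsection $g$ ranges over these genes.

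\begin{lemma}\label{lem:exit}
Let $D\subseteq I$ and $\eta>0$, and suppose that $\min_gp_g(1-p_g)\le\eta$ on $D$. Let $\tau$ be the exit time from $D$. For every $\lambda>0$ and every initial state in $D$,
\[
\Ex^0e^{-\lambda\tau}\ge\exp\bigl(-C\eta^{1/4}\sqrt{\lambda N}\bigr).
\]
\end{lemma}

For diffusions in a bounded domain, bounds on the mean exit time that are uniform over incompressible drifts are proved in~\cite{BKNR,INRZ}. We follow the level-set approach of~\cite{INRZ}, and combine it with Moser's logarithmic test function~\cite{Mos} in order to reach exponentially small probabilities. A further difficulty is that the invariant volume of $I$ grows like $(\log N)^d$; Hardy's inequality removes these logarithms.

Give $X\in I$ the weight $\pi(X)=\prod_g1/\omega(X_g)$. A \emph{line} $\ell$ in direction $g$ is obtained by choosing the other $d-1$ counts in $\{1,\dots,N-1\}$ and letting $X_g$ run from $0$ to $N$. Its weight is $\pi_\ell=\prod_{g'\ne g}1/\omega(X_{g'})$. For $f$ vanishing outside $I$, with values $f_0,\dots,f_N$ along $\ell$, define
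\[
\mathcal E(f)=\sum_\ell\pi_\ell\sum_{j=0}^{N-1}(f_{j+1}-f_j)^2 .
\]
Let $\psi(X)=\Ex^0_Xe^{-\lambda\tau}$, so that $L_0\psi=\lambda\psi$ on $D$ and $\psi=1$ off $D$. Put $\xi=-\log\psi$ and $\Omega_t=\{\xi>t\}$.

\begin{claim}\label{cl:energy}
For every $t\ge0$, \ $\mathcal E\bigl((\xi-t)_+\bigr)\le2\lambda\,\pi(\Omega_t)$.
\end{claim}

\begin{proof}
Let $f=(\xi-t)_+$ and $v=e^{-f}=\min\{1,e^t\psi\}$. On $\Omega_t$ we have $L_0v\le\lambda v$, and elsewhere $v=1$. Therefore
\begin{equation}\label{eq:test}
\sum_{X\in I}\pi\,(1/v-1)\,L_0v\le\lambda\,\pi(\Omega_t).
\end{equation}
Split the left side into lines. By \eqref{eq:own}, the selection coefficient of the moving gene is a constant $s$ along a line $\ell$. So $\pi$ times the upward or downward rate is the constant $\pi_\ell(1\pm s/2)$. Put $\Delta_j=f_{j+1}-f_j$. Since $v_0=v_N=1$ and $\sum_j\Delta_j=0$,
\[
\sum_{j=1}^{N-1}(1/v_j-1)(v_{j+1}-v_j)=\sum_{j=0}^{N-1}(v_{j+1}/v_j-1)=\sum_{j=0}^{N-1}(e^{-\Delta_j}-1+\Delta_j).
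\]
The downward jumps give $\sum_j(e^{\Delta_j}-1-\Delta_j)$ in the same way. Both sums are nonnegative, and together they are at least $\sum_j\Delta_j^2$. As $1\pm s/2\ge\frac12$, the left side of \eqref{eq:test} is at least $\frac12\mathcal E(f)$.
\end{proof}

\begin{claim}\label{cl:cap}
Let $\Omega'\subseteq\Omega\subseteq D$ satisfy $\pi(\Omega')\ge Q>0$ and $\pi(\Omega)\le2Q$. If $f$ vanishes off $\Omega$ and $f\ge\Delta>0$ on $\Omega'$, then
\[
\mathcal E(f)\ge\frac{c\,\Delta^2Q}{N}\,\max\{\eta^{-1},\,Q,\,Q^{-2/d}\}.
\]
\end{claim}

\begin{proof}
Hardy's inequality~\cite{HLP} states that $\sum_{j\ge1}(f_j/j)^2\le4\sum_{j\ge0}(f_{j+1}-f_j)^2$ when $f_0=0$. Apply it from both ends of each line, and use $1/j+1/(N-j)=1/\omega(j)$. This gives
\[
\mathcal E(f)\ge\frac1{16N}\sum_{I}\pi f^2w\ge\frac{\Delta^2}{16N}\sum_{\Omega'}\pi w,\qquad w:=\sum_g\frac1{p_g(1-p_g)} .
\]
The first bound follows because $w\ge1/\eta$ on $D$. Next, $w$ is at least the geometric mean of its terms, so
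\[
\sum_I\frac\pi w\le\biggl(\frac1N\sum_{j=1}^{N-1}\Bigl[\frac jN\Bigl(1-\frac jN\Bigr)\Bigr]^{1/d-1}\biggr)^{d}\le C .
\]
By Cauchy--Schwarz, $\sum_{\Omega'}\pi w\ge Q^2/C$, which is the second bound.

For the third, let $P_g$ be the total weight of the lines in direction $g$ that meet $\Omega'$. The Loomis--Whitney inequality~\cite{LW} says that the $(d-1)$st power of the volume of a set in $\mathbb R^d$ is at most the product of the volumes of its $d$ projections onto coordinate hyperplanes. Representing $X$ by a grid box with sides $1/\omega(X_g)$, we get $\pi(\Omega')^{d-1}\le\prod_gP_g$. Choose $g$ with $P_g\ge Q^{1-1/d}$; for $d=1$ this just says $P_g=1$.

For each line $\ell$ counted in $P_g$, let $n_\ell=|\ell\cap\Omega|$. Along $\ell$ the function $f$ falls from at least $\Delta$ to $0$ within $n_\ell$ steps, so $\sum_j(f_{j+1}-f_j)^2\ge\Delta^2/n_\ell$. Since $\omega\le N/4$, we have $\sum_\ell\pi_\ell n_\ell\le NQ/2$. By Cauchy--Schwarz,
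\[
\mathcal E(f)\ge\Delta^2\sum_\ell\frac{\pi_\ell}{n_\ell}\ge\frac{2\Delta^2P_g^2}{NQ}\ge\frac{2\Delta^2Q^{1-2/d}}N .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exit}]
For $i\in\mathbb Z$ let $t_i=\min\{t\ge0:\pi(\Omega_t)\le2^i\}$. This sequence is nonincreasing. It equals $\max\xi$ for very negative $i$, and $0$ for large $i$. Suppose $t_i>t_{i+1}$. Then $\pi(\{\xi\ge t_i\})>2^i$, so Claim~\ref{cl:cap} applies with
\[
f=(\xi-t_{i+1})_+,\quad\Omega=\Omega_{t_{i+1}},\quad\Omega'=\{\xi\ge t_i\},\quad Q=2^i,\quad\Delta=t_i-t_{i+1}.
\]
Claim~\ref{cl:energy} gives $\mathcal E(f)\le4\lambda Q$. Hence
\[
t_i-t_{i+1}\le C\sqrt{\lambda N}\,\min\{\eta^{1/2},2^{-|i|/(2d)}\}\le C\sqrt{\lambda N}\,\eta^{1/4}\,2^{-|i|/(4d)} .
\]
Summing over $i$ bounds $\max\xi$ as required.
\end{proof}

\subsection{The dynamics with mutation}

Apply Lemma~\ref{lem:exit} with $D=I$ and $\eta=1$, once for each of the at most $k$ successive fixations. By the strong Markov property, from every state
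\begin{equation}\label{eq:laplace}
\Ex^0e^{-\lambda T}\ge e^{-C\sqrt{\lambda N}}\qquad\text{for all }\lambda>0 .
\end{equation}

For part (i), add to the mutation clock idle rings at rate $1/N$, giving total rate $\lambda=kN\mu+1/N$. Given the past, each interval between rings has mean length $1/\lambda\le N$. By \eqref{eq:laplace}, it contains a visit to a monoculture with probability at least $e^{-C\sqrt{\lambda N}}$. Thus
\[
\Ex T\le Ne^{C\sqrt{kS^2+1}}\le CNe^{CS}.
\]

For part (ii), let $\lambda=kN\mu=kS^2/N$. The chain leaves a monoculture after mean time $1/\lambda$, at which point there is a single mutant. By Lemma~\ref{lem:one}(i), the mean time until either fixation or a second mutation is at most $C\log N$. The second mutation comes first with probability at most $C\lambda\log N$, and in that case part (i) bounds the remaining time. Lemma~\ref{lem:cycle}, with $\mathcal A$ the set of monocultures and $\mathcal B$ its complement, gives
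\[
\nu(\mathcal B)\le C\lambda\log N\,\bigl(1+\lambda Ne^{CS}\bigr)\le C\,\frac{\log N}N\,S^2\bigl(1+S^2e^{CS}\bigr).
\]
Absorbing the powers of $S$ into the exponential proves Theorem~\ref{thm:upper}.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

\subsection{The family of games}

As in~\cite{RSS}, put $\delta_i=2p_i-1$ and $\epsilon_j=2q_j-1$. We abbreviate
\[
\delta=\delta_1,\quad\epsilon=\epsilon_1\quad\text{(the \emph{cycling} genes)},\qquad
a=\delta_2,\quad b=\epsilon_2\quad\text{(the \emph{sweeping} genes)},
\]
and let $o$ range over the other $k-4$ coordinates, if there are any. Games correspond linearly and bijectively to multilinear polynomials $\uhat$ in these variables. Let $\kappa>0$ be a constant, sufficiently small in terms of $k$, and set
\[
U_*=\delta\epsilon+\kappa a(\delta-\epsilon)-\kappa b(\delta+\epsilon)+4\kappa^2ab+\sum_{i\ge3}\delta_i-\sum_{j\ge3}\epsilon_j .
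\]
Define $\mathcal U$ to be the open set of games with $\uhat=U/4$, where every coefficient of $U-U_*$ is smaller than $\kappa^3$ in absolute value. All estimates below are uniform over $\mathcal U$. Constants that may depend on $\kappa$ carry a subscript $\kappa$.

Write $\alpha=\arctanh\delta$ and $\beta=\arctanh\epsilon$. Put $h_a=1-a^2$, define $h_b$ and $h_o$ likewise, and let $h=h_a+h_b+\sum_oh_o$. Then \eqref{eq:ode} reads
\begin{equation}\label{eq:game}
\begin{aligned}
4\dot\alpha&=\epsilon+\kappa(a-b)+O(\kappa^3), &\qquad 4\dot a&=h_a\bigl(\kappa(\delta-\epsilon)+4\kappa^2b+O(\kappa^3)\bigr),\\
4\dot\beta&=-\delta+\kappa(a+b)+O(\kappa^3), & 4\dot b&=h_b\bigl(\kappa(\delta+\epsilon)-4\kappa^2a+O(\kappa^3)\bigr),\\
&& 4\dot o&=h_o\bigl(1+O(\kappa^3)\bigr).
\end{aligned}
\end{equation}
Without the factors $h_a,h_b,h_o$, the right-hand sides are the numbers $2s_g$, so our normalization $|s_g|\le1$ holds. The form of \eqref{eq:game} is unchanged by the quarter turn $(\delta,\epsilon,a,b)\mapsto(\epsilon,-\delta,b,-a)$.

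\subsection{Outline of the analysis}

To see the design, ignore the error terms. For frozen $a,b$, the cycling genes rotate around the point $\delta=\kappa(a+b)$, $\epsilon=\kappa(b-a)$. Substituting this point into \eqref{eq:game} gives
\[
\dot a=\tfrac12\kappa^2h_a(a+2b),\qquad\dot b=\tfrac12\kappa^2h_b(b-2a).
\]
Up to a change of time scale, this is the outward spiral of~\cite[Section~3.4]{RSS}.

We measure the amplitude of the cycling genes by
\[
\Phi=\log\cosh\alpha+\log\cosh\beta=-\tfrac12\log\bigl((1-\delta^2)(1-\epsilon^2)\bigr),
\]
with $\Phi=\infty$ if one of them is fixed. States with $\Phi\le0.1$ are diverse, and the initial states of Theorem~\ref{thm:lower}(i) have $\Phi\le0.02$. Put $R=\frac13\kappa^{-1/2}$.

In Section~\ref{ss:pot} we build two potential functions on $\{\Phi\le3R\}$. The first shows that the amplitude falls at a rate proportional to $h$. The second shows that mutation does not let $h$ remain small. Section~\ref{ss:center} combines them to show that escape from the center takes time exponential in $\kappa^2S$. Section~\ref{ss:boundary} shows that return from the boundary is much faster. The reason is that the uncontrolled region $\{\Phi>R\}$ is a layer of width about $e^{-R}$, which is smaller than any fixed power of $\kappa$.

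From now on $\mu\le1/N$, and $N$ is large in terms of $\kappa$. In particular, a jump from a state with $\Phi\le3R$ changes $\Phi$ by at most $0.001$.

\subsection{Potential functions}\label{ss:pot}

Write $U=U_{11}\delta\epsilon+U_{10}\delta+U_{01}\epsilon+U_{00}$, where the coefficients depend only on the non-cycling genes. Then
\[
U_{11}=1+O(\kappa^3),\qquad U_{10}=\kappa(a-b)+O(\kappa^3),\qquad U_{01}=-\kappa(a+b)+O(\kappa^3),
\]
and the partial derivatives of the error terms are also $O(\kappa^3)$. Define
\[
E=U_{11}\Phi+U_{01}\alpha+U_{10}\beta,\qquad
V=E-\tfrac12\kappa^2(h_a-h_b)(\alpha^2-\beta^2)-\kappa^2\sum_oo .
\]
We have $4\dot\alpha=\partial E/\partial\beta$ and $4\dot\beta=-\partial E/\partial\alpha$. So $E$ is conserved by \eqref{eq:ode} when the non-cycling genes are fixed. The second term of $V$ is a corrector of the kind used in hypocoercivity~\cite{Vil}; it spreads the damping over all phases of the cycle.

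\begin{lemma}\label{lem:V}
On $\{\Phi\le3R+1\}$ we have $|V-\Phi|\le0.001$. On $\{0.01\le\Phi\le3R\}$ we have $\dot V\le-c\kappa^2h$.
\end{lemma}

\begin{proof}
Let $r=\max\{|\alpha|,|\beta|\}$, so that $r-\log2\le\Phi\le\min\{r^2,2r\}$. In the first region $r=O(\kappa^{-1/2})$, and hence $V-\Phi=O(\sqrt\kappa)$.

The motion of $\alpha$ and $\beta$ contributes nothing to $\dot E$. Therefore, by \eqref{eq:game},
\begin{align*}
4\dot E&=-4\kappa\dot a(\alpha-\beta)-4\kappa\dot b(\alpha+\beta)+O(\kappa^3rh)\\
&=-\kappa^2h_a(\alpha-\beta)(\delta-\epsilon)-\kappa^2h_b(\alpha+\beta)(\delta+\epsilon)+O(\kappa^3rh)\\
&=-\kappa^2(h_a+h_b)(\alpha\delta+\beta\epsilon)+\kappa^2(h_a-h_b)(\alpha\epsilon+\beta\delta)+O(\kappa^3rh).
\end{align*}
Also $4(\alpha\dot\alpha-\beta\dot\beta)=\alpha\epsilon+\beta\delta+O(\kappa r)$, while $\dot h_a=O(\kappa h_a)$ and $\dot h_b=O(\kappa h_b)$. The corrector thus cancels the term containing $h_a-h_b$. Using $\alpha\delta+\beta\epsilon\ge r\tanh r$, we obtain
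\[
4\dot V\le-\kappa^2(h_a+h_b)\,r\,\bigl(\tanh r-C\kappa(1+r)\bigr)-\kappa^2\bigl(1-C\kappa(1+r)\bigr)\sum_oh_o .
\]
In the second region $r\ge0.1$ and $\kappa(1+r)=O(\sqrt\kappa)$, which proves the lemma.
\end{proof}

The second potential function records the progress of the next sweep. Let $M=1+N\mu\log N$.

\begin{lemma}\label{lem:G}
There is a function $G$ on $\{\Phi\le3R+1\}$, with $0\le G\le M$, such that at every state with $\Phi\le3R$ each jump changes $G$ by at most $\frac12$, and
\begin{equation}\label{eq:G}
LG-2\Gamma G\ge c\kappa^2N\mu-C_\kappa Mh .
\end{equation}
\end{lemma}

\begin{proof}
We first work near the corner $(a,b)=(1,1)$, where $1-a,1-b\le2\kappa^2$. Let $z=N(1-b)/2$ be the count of the rare allele at gene $b$. The sign of selection on this allele can oscillate with $\delta+\epsilon$. To remove the oscillation, put
\[
\rho=e^{2\kappa(\alpha-\beta)}\in[\tfrac12,2],\qquad Y=\gamma z\rho,
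\]
where $\gamma=c_0\kappa^2$ for a small constant $c_0$ chosen below. By \eqref{eq:game},
\[
4\dot Y=Y\Bigl(-(1+b)\bigl(\kappa(\delta+\epsilon)-4\kappa^2a\bigr)+2\kappa(\delta+\epsilon-2\kappa b)+O(\kappa^3)\Bigr)=Y\bigl(4\kappa^2+O(\kappa^3)\bigr).
\]
No jump changes both $z$ and $\rho$. The count $z$ satisfies $Lz=\dot z+\mu(N-2z)$ and $\Gamma z\le2z+N\mu$, and \eqref{eq:smooth} applies to $\rho$. Hence
\begin{equation}\label{eq:Y}
LY\ge\tfrac12\kappa^2Y+\tfrac14\gamma N\mu,\qquad
\Gamma Y\le4\gamma Y+4\gamma^2N\mu+C_\kappa Y^2/N .
\end{equation}

Now let
\[
\varphi(y)=\frac y{1+y}+N\mu\log(1+y),\qquad\text{so that}\qquad\varphi'(y)=\frac1{(1+y)^2}+\frac{N\mu}{1+y} .
\]
Then $0\le\varphi(Y)\le M$. Moreover $\varphi'\le2/(1+y)$ and $|\varphi''|\le2\varphi'/(1+y)$. A jump changes $1+Y$ by a factor $1+O(\gamma)+O_\kappa(1/N)$. It therefore changes $\varphi(Y)$ by at most $\frac14$, and
\[
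\Gamma\varphi(Y)\le C\varphi'(Y)\,\frac{\Gamma Y}{1+Y}\le C .
\]
By Taylor's theorem and \eqref{eq:Y}, if $c_0$ is small enough then
\begin{equation}\label{eq:phi}
L\varphi(Y)-2\Gamma\varphi(Y)\ge\varphi'(Y)\Bigl(LY-\frac{C\,\Gamma Y}{1+Y}\Bigr)\ge\varphi'(Y)\bigl(\tfrac14\kappa^2Y+\tfrac18\gamma N\mu\bigr)\ge c\kappa^2N\mu .
\end{equation}
The last step uses $\varphi'(Y)\ge\frac14$ when $Y\le1$, and $Y\varphi'(Y)\ge\frac12N\mu$ when $Y\ge1$.

Choose a smooth function $\chi(a,b)\in[0,1]$ that equals $1$ within $\ell_\infty$ distance $\kappa^2/2$ of $(1,1)$ and vanishes beyond distance $\kappa^2$. Let $G$ be the sum of $\chi\,\varphi(Y)$ and its three images under the quarter turn. The four terms have separated supports and obey the same estimates. A jump changes $\chi$ by $O_\kappa(1/N)$, so it changes $G$ by at most $\frac14+O_\kappa(M/N)\le\frac12$.

Within distance $\kappa^2/4$ of a corner, \eqref{eq:G} follows from \eqref{eq:phi}. Elsewhere $h\ge\kappa^2/4$ and $N\mu\le M$, so it suffices to show that $LG-2\Gamma G\ge-C_\kappa M$. Writing $\varphi$ for $\varphi(Y)$, we have
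\[
L(\chi\varphi)\ge\chi L\varphi-M|L\chi|-\sqrt{\Gamma\chi\,\Gamma\varphi},\qquad
\Gamma(\chi\varphi)\le2\Gamma\varphi+2M^2\,\Gamma\chi .
\]
Within distance $2\kappa^2$ of the corner, $L\varphi\ge0$, $\Gamma\varphi\le C$, $|L\chi|\le C_\kappa$ and $\Gamma\chi\le C_\kappa/N$. Beyond that distance, $L(\chi\varphi)$ and $\Gamma(\chi\varphi)$ vanish. The required bound follows.
\end{proof}

We now combine the two functions. Suppose that $S\ge S_0$, where $S_0$ is a constant that is large in terms of $\kappa$. Since $M/S\le1/S+N^{-1/2}\log N$, the ratio $M/S$ is then as small as we wish. Define
\[
\Theta=\kappa^2S,\qquad\Psi=\Theta V-G .
\]
By Lemma~\ref{lem:V},
\begin{equation}\label{eq:close}
|\Psi/\Theta-\Phi|\le0.002\qquad\text{on }\{\Phi\le3R+1\}.
\end{equation}
On $\{0.01\le\Phi\le3R\}$, the two lemmas, \eqref{eq:smooth} and $N\mu=S^2/N$ give
\begin{equation}\label{eq:Psi}
L\Psi+2\Gamma G\le-(c\kappa^4S-C_\kappa M)\,h+\frac{C_\kappa S}N-\frac{c\kappa^2S^2}N\le-\frac{c_1\kappa^2S^2}N,
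\end{equation}
where $c_1>0$ does not depend on $\kappa$.

\subsection{The dynamics near the center}\label{ss:center}

\begin{lemma}\label{lem:barrier}
From every state with $\Phi\le0.02$, the mean time to reach $\{\Phi>0.1\}$ is at least $cN$. If $S\ge S_0$, it is at least $cNe^{\kappa^2S/25}$.
\end{lemma}

\begin{proof}
On $\{\Phi\le1\}$ the first two derivatives of $V$ are bounded independently of $\kappa$. Let $f=(V-0.03)_+^2$. By Lemma~\ref{lem:V} and \eqref{eq:smooth}, on $\{\Phi\le0.05\}$ we have
\[
Lf\le2(V-0.03)_+\,LV+\Gamma V\le C/N .
\]
The function $f$ starts at $0$ and is at least $0.019^2$ when $\Phi$ first exceeds $0.05$. By Dynkin's formula, this takes mean time at least $cN$. That proves the first assertion.

Now let $S\ge S_0$. On $\{0.02<\Phi\le0.1\}$ no jump changes $\Psi$ by more than $1$, and $\Gamma\Psi\le2\Gamma G+2\Theta^2\,\Gamma V$. By \eqref{eq:exp} and \eqref{eq:Psi},
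\[
Le^\Psi\le e^\Psi\,\bigl(-c_1\kappa^2+C\kappa^4\bigr)\,S^2/N\le0 .
\]
When $\Phi$ first exceeds $0.05$ we have $\Psi\le0.053\,\Theta$, by \eqref{eq:close}. When it first exceeds $0.1$ we have $\Psi\ge0.098\,\Theta$. By optional stopping, the chain goes on from the former moment to the latter without returning to $\{\Phi\le0.02\}$ with probability at most $e^{-\Theta/25}$. So the mean number of passages from $\{\Phi\le0.02\}$ to $\{\Phi>0.05\}$ before the escape is at least $e^{\Theta/25}$. Given the past, each passage has mean duration at least $cN$.
\end{proof}

This proves Theorem~\ref{thm:lower}(i): for $S<S_0$, the factor $e^{\kappa^2S/25}$ is absorbed into the constant.

\subsection{The dynamics near the boundary}\label{ss:boundary}

Assume $S\ge S_0$, and let $\lambda=kN\mu$ be the total mutation rate. Thus $1/N\le\lambda\le k$ and $\lambda N=kS^2$. We first show that two newly arrived mutants have a fair chance of reaching the region in which Lemma~\ref{lem:V} applies.

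\begin{claim}\label{cl:enter}
Suppose that the non-cycling genes are fixed and $R<\Phi<\infty$. The probability of entering $\{\Phi\le R\}$ before the next mutation is at least $N^{-C}\exp(-Ce^{-2R/9}S)$.
\end{claim}

\begin{proof}
A constant multiple of the conserved quantity $e^{-E/(4U_{11})}$ has the form
\[
W=p_1^{\,w_1}(1-p_1)^{w_2}\,q_1^{\,w_3}(1-q_1)^{w_4},\qquad w_i=\tfrac18+O(\kappa)\in[\tfrac19,\tfrac17].
\]
Let $j\ge1$ be the smallest of the four allele counts at the cycling genes. Then
\begin{equation}\label{eq:W}
j/(2N)\le W^2\qquad\text{and}\qquad W\le e^{-2\Phi/9}.
\end{equation}
Where $\Phi>R$ we also have $j\le N/100$. We need two facts about this region.

First, $L_0W\ge-CW/j$. Indeed, the first-order terms of $L_0W$ add up to $\dot W=0$. A cycling gene whose rarer allele has count $l\ge j$ jumps at rate at most $2l$. The remainder for each such jump is $O(W/l^2)$. For $l\ge2$ this is Taylor's theorem, and for $l=1$ both the increment and its linear approximation are $O(W)$.

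Second, the jump that raises the count $j$ has rate at least $j/4$. It multiplies $W$ by at least
\[
(1+1/j)^{1/9}\bigl(1-1/(N-j)\bigr)^{1/7}\ge1+c/j .
\]

Let $F(W)=W^Ke^{\zeta W}$, where $K\ge2$ is an integer and $\zeta>0$. On $[0,\infty)$ the function $F''$ is nonnegative and increasing, so $F(W+\Delta)\ge F(W)+F'(W)\Delta+\frac12F''(W)\Delta_+^2$. Also $F'=F\cdot(K+\zeta W)/W$ and $F''\ge F\cdot(K+\zeta W)^2/(2W^2)$. The two facts give
\[
L_0F\ge\frac Fj\Bigl(c(K+\zeta W)^2-C(K+\zeta W)\Bigr).
\]
Take $K$ to be a large constant. Then $L_0F\ge cF\zeta^2W^2/j$, which is at least $cF\zeta^2/(2N)$ by \eqref{eq:W}. Choosing $\zeta=CS$ gives $L_0F\ge\lambda F$.

Thus $e^{-\lambda t}F$ is a bounded submartingale for the mutation-free chain, up to the exit time $\tau$ from $\{R<\Phi<\infty\}$. Initially $F\ge(2N)^{-K/2}$. If the exit is by fixation, then $F=0$ at time $\tau$. Otherwise $R-1\le\Phi\le R$ at time $\tau$, and $F\le\exp(\zeta e^{-2(R-1)/9})$ by \eqref{eq:W}. Optional stopping gives the stated lower bound for $\Ex^0[e^{-\lambda\tau};\,\Phi(X(\tau))\le R]$.
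\end{proof}

\begin{lemma}\label{lem:return}
From every state, the mean time to reach $\{\Phi\le0.02\}$ is at most $N^{C_\kappa}e^{\kappa^3S}$.
\end{lemma}

\begin{proof}
We describe a way to enter $\{\Phi\le R\}$ that uses at most two mutations. It has four phases, and we stop as soon as $\Phi\le R$.

\smallskip\noindent
\emph{Phase I: a cycling gene becomes fixed.} Where $R<\Phi<\infty$, one of the cycling genes has $p_g(1-p_g)\le e^{-R}$. Apply Lemma~\ref{lem:exit} to the genes that are currently polymorphic, with $D=I\cap\{\Phi>R\}$ and $\eta=e^{-R}$. Repeat whenever the exit fixes a non-cycling gene. After at most $k$ applications, either $\Phi\le R$ or a cycling gene is fixed. This happens before any mutation with probability at least $\exp(-Ce^{-R/4}S)$.

\smallskip\noindent
\emph{Phase II: all genes become fixed.} By \eqref{eq:game}, once one cycling gene is fixed, selection on the other has constant sign. Once both are fixed, one of $\delta-\epsilon$ and $\delta+\epsilon$ equals $\pm2$ and the other equals $0$. So selection on one sweeping gene has constant sign. When that gene is fixed, the other has $2s_g=\pm4\kappa^2+O(\kappa^3)$. The remaining genes are always under selection of constant sign. In each case $|s_g|\ge\kappa^2$. By Lemma~\ref{lem:one}(ii), the mutation-free chain reaches a monoculture in mean time at most $C_\kappa\log N$. By Jensen's inequality and $\lambda\le k$, no mutation intervenes with probability at least $N^{-C_\kappa}$.

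\smallskip\noindent
\emph{Phase III: two mutants appear.} With probability at least $\frac1k\cdot\frac{N\mu}{2+\lambda}\ge c/N$, the next two transitions are a mutation at gene $\delta$ and a mutation at gene $\epsilon$.

\smallskip\noindent
\emph{Phase IV: the mutants spread.} The state now satisfies the hypotheses of Claim~\ref{cl:enter}, which we apply.

\smallskip
Because $R=\frac13\kappa^{-1/2}$, we have $C(e^{-R/4}+e^{-2R/9})\le\kappa^3$ for small $\kappa$. So from every state the chain enters $\{\Phi\le R\}$ before the third mutation with probability at least $P:=N^{-C_\kappa}e^{-\kappa^3S}$. Starting afresh at every third mutation, we see that the mean entrance time is at most $3/(\lambda P)\le3N/P$.

Now start from a state with $0.02<\Phi\le R$, and stop on leaving $\{0.02<\Phi\le3R\}$. By \eqref{eq:Psi} and \eqref{eq:close}, $\Psi+c_1\kappa^2S^2t/N$ is a nonnegative supermartingale up to that time, with initial value at most $(R+1)\Theta$. Hence the mean exit time is at most $C_\kappa N$. The exit is into $\{\Phi>3R\}$ with probability at most $(R+1)/(3R-1)\le\frac12$, and in that case we begin again. The total mean time is at most $2(3N/P+C_\kappa N)$.
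\end{proof}

Finally, apply Lemma~\ref{lem:cycle} with $\mathcal A=\{\Phi\le0.02\}$ and $\mathcal B=\{\Phi>0.1\}$. For $S\ge S_0$, Lemmas~\ref{lem:barrier} and~\ref{lem:return} give
\[
\nu(\Phi>0.1)\le N^{C_\kappa}\exp\bigl(-(\kappa^2/25-\kappa^3)S\bigr)\le N^{C_\kappa}e^{-\kappa^2S/50}.
\]
For $S<S_0$ the same bound holds after enlarging $C_\kappa$, since the right side is then at least $1$. Every state with $\Phi\le0.1$ is diverse, so Theorem~\ref{thm:lower}(ii) follows.\qed

\section{Discussion}\label{sec:disc}

\begin{enumerate}
\item Rabani, Schulman and Sinclair suggest that \eqref{eq:ode} may describe a finite population only for a limited time. In the model \eqref{eq:chain} with $\mu=0$, Theorem~\ref{thm:upper} shows that all diversity is gone in mean time $O(N)$, and Theorem~\ref{thm:lower} shows that this order is attained. The upper bound includes the games of~\cite{PS}, whose infinite populations keep their diversity forever.

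\item Theorem~\ref{thm:lower} protects one gene per species. If $u$ is a sum of four-gene games from $\mathcal U$ on disjoint blocks of genes, the blocks evolve independently, so half of all genes are protected. We do not know the largest possible fraction. A natural candidate is a single pair of sweeping genes that damps many cycling pairs at once.

\item The results are asymptotic in $N$, for a fixed number of genes. The set $\mathcal U$ is small, and our constants are far from any biological estimate. It remains to characterize the games for which $\log(\Ex T/N)$ can grow like $N\sqrt\mu$, to find the constant of proportionality, and to decide whether a random game is likely to be among them.

\item Theorem~\ref{thm:upper} rests on \eqref{eq:own} and on the separate resampling of genes. Diploid dominance and competition within a species can make $s_g$ depend on $p_g$. A finite recombination rate adds correlations between genes to the state. We make no claim about those models. Theorem~\ref{thm:lower} shows that none of these effects is needed for competition to maintain diversity far below the neutral mutation rate $1/N$.
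\end{enumerate}

\end{document}
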